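# The Exponent 5/2 in Calculating the Tetrad Constraints of a Directed Acyclic Graph

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. The Problem

Among n variables there are $3\binom n4$ tetrad differences. For a hundred variables that is 11,763,675. A search that compares linear causal models by the differences they force to vanish has to handle this collection for every model it visits.

Spirtes [11] named a fast calculation of these constraints as the first requirement of such a search. He proved that a directed acyclic graph (DAG) implies a vanishing tetrad difference exactly when the relevant treks have a choke point. Shafer, Kogan and Spirtes [9] showed that one choke point can account for a whole rectangular block of differences. Sullivant, Talaska and Draisma [12] extended the criterion to submatrices of any rank. By a result of Georgiadis et al. [5], the choke points of all pairs of variables can be found in about the time needed to multiply two matrices. That time is $n^{\omega+o(1)}$, where $2\le\omega<2.372$ [1].

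A graph has only n vertices that could be choke points. So one might expect its tetrad constraints to fall into about $n^2$ blocks, and two graphs to be comparable at the cost of a few matrix products. I will show the following.

1. In the worst case $n^{5/2+o(1)}$ blocks are necessary and sufficient to contain all of the implied constraints.

2. Under the 3-uniform hyperclique hypothesis, deciding whether two DAGs with latent variables imply the same tetrad constraints requires time $n^{5/2-o(1)}$.

3. A randomized algorithm decides that question in time $n^{(3+\omega)/2+o(1)}$. This matches the lower bound if $\omega=2$.

### 1.2. Tetrads and Blocks

Let G be a DAG with n vertices, some measured and the rest latent. Each variable is a linear function of its parents plus an error term. The errors are uncorrelated, have positive variances, and are not counted as vertices. Write $\gamma_{ij}$ for the covariance of i and j.

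A **tetrad** is an unordered pair of disjoint pairs {i,k}, {j,l} of measured variables. Its difference is $\gamma_{ij}\gamma_{kl}-\gamma_{il}\gamma_{kj}$. G **implies** the tetrad if the difference is zero for all coefficients and error variances.

A **block** is a pair I, J of disjoint sets of measured variables such that G implies every tetrad with one pair in I and the other in J. The block **contains** those tetrads. Equivalently, the covariance submatrix indexed by I and J always has rank at most one.

**Theorem A:** For every DAG with n vertices, there are at most $4n^{5/2}$ blocks that together contain all of its implied tetrads. There are DAGs with n vertices, even with every variable measured, that need $n^{5/2}e^{-O(\sqrt{\log n})}$ blocks. (Theorems 2.3.1 and 2.3.2 below.)

Every implied tetrad must actually occur in a block here, even if it follows algebraically from others. The upper bound is special to graphs: the vanishing tetrads of an arbitrary covariance matrix can need $\Omega(n^3)$ blocks.

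### 1.3. The Cost of Comparing Models

Consider three problems. In each, n bounds the total number of vertices, measured and latent. Time is measured on a random access machine with words of $O(\log n)$ bits.

**Equivalence:** Do two DAGs with the same measured variables imply the same tetrads?

**Fit:** Does a given symmetric matrix of $O(\log n)$-bit integers satisfy exactly every tetrad constraint that a given DAG implies?

**Counting:** How many tetrads does a given DAG imply?

A **hyperclique** in a 3-uniform hypergraph will mean four vertices all of whose triples are hyperedges. The **hyperclique hypothesis** of Lincoln, Vassilevska Williams and Williams [7] says, in this case, that for no $\delta>0$ can a hyperclique among N vertices be detected in randomized time $O(N^{4-\delta})$. They show that such an algorithm would improve exponentially on exhaustive search for Max-3-SAT.

**Theorem B:** If Equivalence, Fit or Counting has a bounded-error algorithm with running time $O(n^{5/2-\varepsilon})$ for some $\varepsilon>0$, then the hyperclique hypothesis is false. This holds even for graphs in which measured variables have no children and directed paths have at most three edges. (Theorem 2.4.1 below.)

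**Theorem C:** For arbitrary DAGs, Equivalence and Fit can be decided in time $n^{(3+\omega)/2+o(1)}$, which is $O(n^{2.69})$, by a randomized algorithm with one-sided error. (Theorems 2.6.1 and 2.6.2 below.)

So for these two problems, the exponent in Theorem B cannot be raised without showing that the hypothesis implies $\omega>2$. If $\omega>2$, a gap remains. For Counting I prove only the lower bound.

### 1.4. Relation to Earlier Work

Once the choke points of all pairs are known, a cubic algorithm for Equivalence is easy: for each pair of variables, group the others by choke point. I know of no earlier subcubic algorithm, and no earlier lower bound. The closest lower bounds in causal inference are those of Wienöbst, Weichwald and Henckel [14], who show that moralization and latent projection are equivalent to Boolean matrix multiplication. The barrier in Theorem B is higher than that one.

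Several tools are borrowed. The encoding of hypercliques as cycles comes from [7]. The packing of many structures on the same vertices is the construction of Ruzsa and Szemerédi [8], based on Behrend's sets [3]. Dell and van Melkebeek [4] used a related packing to combine instances of a hard problem. Enumerating sparse cases and multiplying matrices for dense ones follows Alon, Yuster and Zwick [2]. That method gives the exponent $(3+\omega)/2$ for monochromatic triangles in [13]. The additional difficulty here is that one pair of variables can have on the order of n choke points. Section 2.5 deals with it, using the heavy paths of Sleator and Tarjan [10].

## 2. Appendix

### 2.1. Treks and Choke Points

**Definition 2.1.1:** The **network** Γ of G has two vertices $v^-$, $v^+$ for each vertex v of G. It has an edge $v^-\to v^+$, labelled by the error variance of v. For each edge $u\to v$ of G it has edges $v^-\to u^-$ and $u^+\to v^+$, both labelled by the coefficient of that edge. If i is measured, $i^-$ is a **row** and $i^+$ is a **column**.

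Γ is acyclic. A path from $i^-$ to $j^+$ is a **trek** between i and j. The covariance $\gamma_{ij}$ is the sum over these paths of the products of their labels.

Exchanging every $v^-$ with $v^+$ maps Γ to itself with all edges reversed. I will call this taking the **mirror image**. A tetrad can be written with two rows $a_1,a_2$ and two columns $b_1,b_2$. Its mirror image is the same tetrad with the roles of its two pairs exchanged.

I use the choke point theorem of [11] in the form given by Theorem 2.8 of [12].

**Theorem 2.1.1:** G implies a tetrad iff some single vertex of Γ lies on every path from its rows to its columns.

**Definition 2.1.2:** If Γ has a path from u to v, the **chain** [u,v] is the set of vertices that lie on all such paths, in the order in which they occur. It includes u and v. If there is no path, [u,v] is empty.

**Lemma 2.1.1:** If x and y lie in [u,v], and x is not later than y, then [x,y] is the part of [u,v] from x to y.

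*Proof.* The paths from u to v are exactly the concatenations of a path from u to x with a path from x to v. Hence $[u,v]=[u,x]\cup[x,v]$. Apply this again to [x,v] and y. ∴

The chains starting at u are therefore the root paths of a tree $D_u$ with root u. The chains ending at v are the root paths of a tree $D^v$ with root v. These are the dominator trees of Γ and of its reverse.

**Theorem 2.1.2** ([5]): The dominator trees of a digraph with n vertices, for all choices of root, can be computed in total time $n^{\omega+o(1)}$.

After $O(n^2)$ further steps, ancestor and lowest common ancestor queries in these trees take constant time [6]. Write $\operatorname{split}(u;b,b')$ for the lowest common ancestor of b and b′ in $D_u$. By Lemma 2.1.1,

$$h\in[a,b]\cap[a,b']\quad\text{implies}\quad \operatorname{split}(a;b,b')=\operatorname{split}(h;b,b').\tag{1}$$

**Definition 2.1.3:** An implied tetrad is **full** if its four chains $[a_i,b_j]$ are non-empty. Otherwise it is **degenerate**.

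**Lemma 2.1.2:**

a. In a degenerate tetrad or its mirror image, some row has no path to either column. Every tetrad with such a row is implied.

b. In a full tetrad, the vertices common to the four chains form a non-empty chain [p,q]. For every v in $[a_1,q]\cup[a_2,q]$, $\operatorname{split}(v;b_1,b_2)=q$. The path between $a_1$ and $a_2$ in $D^{b_j}$ is $[a_1,p]\cup[a_2,p]$.

*Proof.* A covariance is the zero polynomial iff there is no trek. If one of the two products in the difference is zero, the difference vanishes iff a factor of the other product does. This gives (a).

For (b), a common vertex exists by Theorem 2.1.1. Let p be the first and q the last. By Lemma 2.1.1 the common vertices are [p,q], and $[q,b_1]\cap[q,b_2]=\{q\}$. For v as stated, $[v,b_j]=[v,q]\cup[q,b_j]$, so the split is q. The mirror image of this argument shows that p is the lowest common ancestor of $a_1$ and $a_2$ in $D^{b_j}$. ∴

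**Definition 2.1.4:** Fix an integer Δ with $1\le\Delta\le n$. For each row a, construct a set $Z_a$ as follows. Take a lowest vertex of $D_a$ whose remaining subtree has at least Δ vertices, put it in $Z_a$, remove that subtree, and repeat while possible. For each column b, let $Z^b$ be the mirror image of the corresponding set.

A **triple** (a;b,b′) consists of a row and two distinct columns. It is **short** if b and b′ lie in the same component of $D_a-Z_a$. In a full tetrad, the row $a_i$ is **near** if $(a_i;b_1,b_2)$ is short, and **far** otherwise. A column is near or far according to its status as a row of the mirror image.

Each $Z_a$ has at most $2n/\Delta$ members, and each component of $D_a-Z_a$ has fewer than Δ vertices. Hence there are at most $n^2(\Delta-1)$ short triples.

**Lemma 2.1.3:** If the column $b_j$ of a full tetrad is far, then some $w\in Z^{b_j}$ lies in $[a_1,p]\cup[a_2,p]$. The chain $[w,b_j]$ contains [p,q], and $\operatorname{split}(v;b_1,b_2)=q$ for every v in [w,q].

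*Proof.* The path between $a_1$ and $a_2$ in $D^{b_j}$ must meet $Z^{b_j}$. Apply Lemmas 2.1.2(b) and 2.1.1. ∴

### 2.2. A Graph That Encodes Many Hypergraphs

**Theorem 2.2.1** (Behrend [3]): For each s there is a set $E\subseteq\{1,\dots,m\}$ of size s, with $m\le s\,e^{O(\sqrt{\log s})}$, in which $d+d'=2d''$ only if $d=d'=d''$.

Fix such a set. Let $F_1,\dots,F_s$ be 3-uniform hypergraphs, each with four parts. The parts are copies of E, indexed by the cells of a 2 × 2 array. A choice of one vertex from each part is then an array $x=(x_{ij})$ with entries in E. Every hyperedge has its vertices in three different parts. Call the index c of $F_c$ a **colour**.

**Definition 2.2.1:** The measured variables are four disjoint copies $A_1,A_2,B_1,B_2$ of $\{1,\dots,3m\}^2$. Let $A=A_1\cup A_2$ and $B=B_1\cup B_2$. For a colour c and an array x, put

$$a_i(c,x)=(c+x_{i1},\;c+x_{i2})\in A_i,\qquad b_j(c,x)=(c+2x_{1j},\;c+2x_{2j})\in B_j .$$

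Let $A_i^c$ and $B_j^c$ be the sets of variables obtained as x varies. A pair $(a,b)\in A_i\times B_j$ is **c-good** if it equals $(a_i(c,x),b_j(c,x))$ for some x whose three entries in row i or column j form a hyperedge of $F_c$. It is **good** if it is c-good for some c.

**Lemma 2.2.1:** If $(a,b)\in A_i^e\times B_j^e$ is c-good, then e = c.

*Proof.* Consider the jth coordinate of a and the ith coordinate of b. There are $d,d',d''$ in E with

$$c+d=e+d',\qquad c+2d=e+2d''.$$

Subtracting gives $d+d'=2d''$. Hence $d=d'$ and $c=e$. ∴

In particular, a good pair has exactly one colour.

**Definition 2.2.2:** The graph G has the following latent variables and edges.

a. For each colour c there are $T_c$, $P_c$ and $Q_c$. The children of $T_c$ are $P_c$, $Q_c$ and the members of $A_2^c\cup B_1^c$. The children of $P_c$ are the members of $A_1^c$. The children of $Q_c$ are the members of $B_2^c$.

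b. For each a in A there is $U_a$. Its children are a and every b in B for which (a,b) is not good.

c. There are two parents $V_1,V_2$ of all of A, and two parents $W_1,W_2$ of all of B.

The graph H is G together with the edges $P_c\to Q_c$.

Both graphs have $54m^2+3s+4$ vertices. Measured variables have no children, and directed paths have at most three edges.

**Definition 2.2.3:** A tetrad is **monochromatic** if it has the form {a,a′}, {b,b′}, with a, a′ in A and b, b′ in B, and its four cross pairs are c-good for a single c. A monochromatic tetrad is **transversal** if it has one variable in each of $A_1,A_2,B_1,B_2$.

**Lemma 2.2.2:** G implies exactly the monochromatic tetrads. H implies exactly the monochromatic tetrads that are not transversal. If all coefficients and error variances in H equal 1, every transversal tetrad has difference ±1.

*Proof.* I first show that a tetrad which is not monochromatic has two treks in G that match one of its pairs to the other and share no variable. By Theorem 2.1.1 neither graph then implies it.

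Every (a,b) in A × B is joined by a trek. If the pair is c-good, use the latent variables of colour c. Otherwise use $U_a$. There are three cases.

1. A member of one pair and a member of the other are both in A, or both in B. Join them through $V_1$ or $W_1$. Join the remaining two through $V_2$, through $W_2$, or by the trek just described.

2. The tetrad is $\{a,a'\}\subseteq A$, $\{b,b'\}\subseteq B$, and some cross pair, say (a,b), is not good. Its trek uses only $U_a$, which the trek for (a′,b′) avoids.

3. The tetrad has that form and all four cross pairs are good. If (a,b) and (a′,b′) both had colour c, Lemma 2.2.1 would give the other two pairs colour c as well. So these two pairs have different colours, and their treks are disjoint.

Now take a monochromatic tetrad of colour c. By Lemma 2.2.1, the common ancestors of each cross pair are among $T_c,P_c,Q_c$, in either graph. Each of the four measured variables has exactly one parent among these three. So the covariance of a cross pair is the covariance of these two parents, multiplied by the two edge coefficients.

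If a and a′ lie in the same $A_i$, they have the same parent, and the difference vanishes. The same holds if b and b′ lie in the same $B_j$.

Otherwise the tetrad is transversal. Dropping the subscript c, write

$$P=\alpha T+e_P,\qquad Q=\beta T+\lambda P+e_Q,$$

where λ = 0 in G. Up to sign, the difference is the product of four edge coefficients and

$$\gamma_{PT}\gamma_{TQ}-\gamma_{PQ}\gamma_{TT}=-\lambda\operatorname{Var}(T)\operatorname{Var}(e_P).$$

The remaining claims follow. ∴

**Lemma 2.2.3:** The transversal tetrads of colour c correspond one-to-one to the hypercliques of $F_c$.

*Proof.* Given c, the variables in $A_1$ and $A_2$ determine an array x. Those in $B_1$ and $B_2$ determine an array x′. Goodness of the pair in $A_i\times B_j$ forces $x_{ij}=x'_{ij}$, so x = x′. That pair then requires a hyperedge on the three cells other than the one opposite (i,j). The four pairs therefore require all four triples. Conversely, a hyperclique x makes all four pairs $(a_i(c,x),b_j(c,x))$ c-good. ∴

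### 2.3. The Number of Blocks

**Theorem 2.3.1:** There are DAGs with n vertices, all measured, for which $n^{5/2}e^{-O(\sqrt{\log n})}$ blocks are needed to contain the implied tetrads.

*Proof.* In Section 2.2 let each $F_c$ have every possible hyperedge. Then G implies $s^5$ transversal tetrads.

Suppose a block I, J contains the transversal tetrad given by c and x. Name the sets so that $a_1,a_2\in I$ and $b_1,b_2\in J$. If a were a third member of I, then $\{a,a_2\},\{b_1,b_2\}$ would be implied, and hence monochromatic of colour c. So a would lie in some $A_i$ and be c-good with both $b_1$ and $b_2$. Goodness with $b_j$ forces the jth coordinate of a to be $c+x_{ij}$. Hence $a=a_i$, a contradiction. In the same way J has no third member. So each transversal tetrad needs a block of its own.

Choose the largest s for which G has at most n vertices, and add isolated vertices to reach n. By Theorem 2.2.1, $s\ge\sqrt n\,e^{-O(\sqrt{\log n})}$. Finally, declare every variable measured. A block restricted to A ∪ B is still a block, so it still contains at most one transversal tetrad. ∴

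**Definition 2.3.1:** A **key** (b,b′,x) consists of two distinct columns and a vertex of Γ. Its block has as J the variables of b and b′. It has as I the other measured variables whose rows a satisfy $x\in[a,b]\cap[a,b']$.

This is a block by Theorem 2.1.1. The block of the key $(b_1,b_2,q)$ of a full tetrad contains that tetrad.

**Theorem 2.3.2:** The implied tetrads of any DAG with n vertices are contained in at most $4n^{5/2}$ blocks.

*Proof.* For distinct measured i and k, let $J_{ik}$ be the set of measured variables other than k that have no trek to i. By Lemma 2.1.2(a), the pairs {i,k}, $J_{ik}$ are blocks, and they contain all degenerate tetrads. There are at most $n^2$ of them.

Take $\Delta=\lceil\sqrt n\rceil$, and add the blocks of the following keys.

1. $(b,b',\operatorname{split}(a;b,b'))$ for each short triple (a;b,b′). There are at most $n^{5/2}$ of these.

2. $(b,b',\operatorname{split}(w;b,b'))$ for each column b, each w in $Z^b$, and each other column b′ in $D_w$. There are at most $2n^{5/2}$ of these.

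Consider a full tetrad. If $b_1$ is near, the key of its mirror image is in the first list. If $b_1$ is far, its own key is in the second list, by Lemma 2.1.3. ∴

By Theorem 2.1.2, these keys can be listed deterministically in time $O(n^{5/2})$.

For comparison, take a symmetric matrix with off-diagonal entries $2^{e_{ij}}$, where the exponents are independent and uniform on $\{1,\dots,4n\}$. A large diagonal makes it positive definite. A given tetrad difference vanishes with probability at least 1/(8n). Given that it does, each further row or column extends it to a larger submatrix of rank one with probability at most 1/(4n). So in expectation $\Omega(n^3)$ vanishing tetrads have no extension, and each needs its own block.

### 2.4. Fast Tetrad Calculations Imply Fast Hyperclique Detection

**Theorem 2.4.1:** Suppose Equivalence, Fit or Counting has a bounded-error algorithm with running time $O(n^{5/2-\varepsilon})$, for some ε > 0, on the graphs of Definition 2.2.2. Then for some δ > 0, hypercliques in 3-uniform hypergraphs with N vertices can be detected with bounded error in time $O(N^{4-\delta})$.

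*Proof.* By adding isolated vertices, assume $N=t^5$. Make four copies of the vertex set. Three vertices from different copies form a hyperedge if their originals are distinct and form one. The new hypergraph has a hyperclique iff the old one does.

Divide each copy into t groups of $s=t^4$ vertices. There are $t^4=s$ ways to choose one group from each copy. Let $F_1,\dots,F_s$ be the hypergraphs induced by these choices, with each group identified with E.

Construct G and H. They have $n=s^{2+o(1)}=N^{8/5+o(1)}$ vertices. There are at most $4s^4$ good pairs, so the construction takes time $n^{2+o(1)}$.

Let Θ be the covariance matrix of the measured variables of H when all coefficients and error variances equal 1. It is positive definite and has integer entries of $O(\log n)$ bits. A constant number of matrix products computes it.

By Lemmas 2.2.2 and 2.2.3, the following are equivalent:

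a. there is no hyperclique;

b. G and H imply the same tetrads;

c. G and H imply the same number of tetrads;

d. Θ satisfies every tetrad constraint that G implies.

Any of the three algorithms therefore decides (a) in time $n^{\mu+o(1)}$, where $\mu=\max(5/2-\varepsilon,\omega)<5/2$. This is $N^{8\mu/5+o(1)}$, and $8\mu/5<4$. ∴

### 2.5. Covering the Full Tetrads by Boxes

The blocks of Theorem 2.3.2 are few, but reading each one separately may take too long. In this section I group the triples into boxes, each of which can be processed by matrix multiplication. G is again arbitrary. Put $\Lambda=4n^2/\Delta$.

**Definition 2.5.1:** A **box** (h;X,Y,Y′) consists of a vertex h of Γ, a set X of rows, and sets Y, Y′ of columns. It **covers** the triple (a;b,b′) if $a\in X$, $b\in Y$, $b'\in Y'$ and $h\in[a,b]\cap[a,b']$. Its **area** is

$$|X||Y|+|X||Y'|+|Y||Y'|.$$

Boxes in which one of the three sets is empty are discarded.

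Let K be the least power of two that is at least n. The **levels** are $1,2,4,\dots,K$.

**Lemma 2.5.1:** Let $\mathcal L$ be an indexed family of chains, closed under mirror images. Each vertex can be given a **rank**, which is a level or 0 and equals the rank of its mirror image, so that for every level R:

a. at most $4|\mathcal L|/R$ vertices have rank at least R;

b. for each x, fewer than R members of $\mathcal L$ contain x and have no vertex of rank at least R at or before x;

c. the same holds with "at or after x".

*Proof.* For each R separately, scan the vertices in topological order, starting with all chains unmarked. If at least R unmarked chains contain the current vertex, select it and mark them. At most $|\mathcal L|/R$ vertices are selected. After x has been scanned, fewer than R unmarked chains contain it.

Let the rank of v be the largest level at which v or its mirror image is selected, and 0 if there is none. Summing over the levels from R upward gives (a). The scan gives (b), and (c) is its mirror image. ∴

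Taking R = 1 shows that both ends of every member of $\mathcal L$ have positive rank.

**Definition 2.5.2:** In each tree $D_g$, choose for every non-leaf vertex a **heavy child** with a largest subtree. The edges to heavy children divide the tree into **heavy paths**. A column b **leaves at x** in $D_g$ if x is the last vertex of [g,b] on some heavy path. Use the mirror images of these choices in the trees $D^g$.

Passing to a child that is not heavy at least halves the subtree. So a column leaves at $O(\log n)$ vertices of each tree.

**Definition 2.5.3:** The **lines** are the chains [a,z] with $z\in Z_a$, **owned** by the row a, and the chains [w,b] with $w\in Z^b$, owned by the column b. Let $r_1$ be a rank function for the lines.

For a line β = [w,b] and a level R, let g(β,R) be the first vertex of β with $r_1\ge R$, if there is one. Whenever b leaves at x in $D_{g(\beta,R)}$, the initial part [w,x] of β is a **stub** owned by b. The mirror images of these stubs are stubs owned by rows. Let $r_2$ be a rank function for the stubs.

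There are at most Λ lines and $O(\Lambda\log^2n)$ stubs.

**Definition 2.5.4:** For a level R < K, a row a is **R-active at x** if either

a. some line owned by a contains x and has no vertex with $r_1>R$ at or after x, or

b. some stub owned by a contains x and has no vertex with $r_2>R$ at or before x.

A row is K-active at every vertex it reaches. For columns use the mirror image of this definition, which exchanges "before" and "after". Let A(x,R) and B(x,R) be the sets of rows and of columns that are R-active at x.

Each of these sets has at most 4R members. For R < K this is Lemma 2.5.1 at level 2R, and for R = K it is trivial. For R < K, the vertices at which a given line or stub makes a row a R-active form a downward path in $D_a$. Call it an **active interval** of a.

**Definition 2.5.5:** The **boxes of the first kind** are

$$(y;\;A(y,R),\;B(y,R),\;\text{all columns}),$$

for each level R and each vertex y with $r_2(y)=R$.

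**Definition 2.5.6:** The **boxes of the second kind** are constructed for each level R and each vertex g with $r_1(g)=R$. Let $B_g$ be the set of columns that own a line β with g(β,R) = g. Call a vertex x of $D_g$ **clear** if no vertex of [g,x] has $r_1>R$.

Let P be a heavy path of $D_g$ and a a row. The vertices of P that a reaches form a final part of P. Divide this part into **runs**, the maximal intervals that are also downward paths in $D_a$. By Lemma 2.1.1, if x is not later than x′ on P, then

$$x\in[a,x']\quad\text{iff}\quad x\text{ and }x'\text{ lie in the same run of }a.\tag{2}$$

A **piece** of a is a maximal interval I, within one run, of clear vertices at which a is R-active. Let $I^+$ be the part of that run from the first vertex of I onward.

Number the vertices of P from 0. An interval is **dyadic** if its numbers are $k2^e,\dots,(k+1)2^e-1$ for some k and e. Partition each I and each $I^+$ into $O(\log n)$ dyadic intervals. For dyadic intervals τ and κ of P, form the box (h;X,Y,Y′) in which

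- h is the first vertex of τ;
- X is the set of rows that have a piece I with τ in the partition of I and κ in the partition of $I^+$;
- Y is the set of columns in $B_g$ that leave at a vertex of κ;
- Y′ is the set of all columns that leave at a vertex of τ.

**Lemma 2.5.2:** The boxes of both kinds have total area $O(\Lambda n\log^4n)$. Given the dominator trees, they can be constructed in time $\Lambda n(\log n)^{O(1)}$.

*Proof.* It suffices to bound the area at one level R by $O(\Lambda n\log^3n)$.

There are $O(\Lambda\log^2n/R)$ boxes of the first kind, and each has area O(Rn).

For the second kind, there are at most 4Λ/R vertices g, and $\sum_g|B_g|\le\Lambda$. Consider the three terms of the area in turn.

1. *The term |Y||Y′|.* For fixed g, a pair (b,b′) occurs on $O(\log n)$ heavy paths, and for $O(\log^2n)$ pairs (τ,κ) on each. The total is $O(\sum_g|B_g|\,n\log^3n)$.

2. *The term |X||Y′|.* Fix g, a column b′, and a vertex x at which it leaves. If $x\in\tau$, every row in X is R-active at x. There are at most 4R such rows. For each, x determines the piece and τ, and there are $O(\log n)$ choices of κ. The total is $O(Rn\log^2n)$ for each g.

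3. *The term |X||Y|.* A piece I contributes $O(\log n)$ times the number of columns of $B_g$ that leave in $I^+$. There are two cases.

   a. I begins at the beginning of its run. For fixed g and a the runs are disjoint. So all such pieces together contribute $O(\sum_g|B_g|\,n\log^2n)$.

   b. I begins at a later vertex x of its run. The preceding vertex is clear and is the parent of x in $D_a$. By maximality of I, a is not R-active there. Hence R < K, and x is the first vertex of an active interval of a. There are $O(\Lambda\log^2n)$ such pairs (a,x).

   Fix one pair and sum over g. Each pair (g,b) that is counted has $b\in B_g$, $x\in[g,b]$, and x clear in $D_g$. So b owns a line β with g(β,R) = g that contains x and has no vertex with $r_1>R$ at or before x. Different pairs (g,b) give different lines. By Lemma 2.5.1(b) there are fewer than $2R\le K$ of them. These pieces therefore contribute $O(\Lambda n\log^3n)$.

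This proves the bound on area.

The ranks and active sets are found by scanning the lines and stubs at each level. Their total length is $O(\Lambda n\log^2n)$. For each g, the pieces are read from the O(Rn) pairs (a,x) with $a\in A(x,R)$. The end of each $I^+$ is found by binary search using (2). Sorting the triples (τ,κ,a), and sorting the columns by where they leave, then produces the non-empty boxes. The time is $\Lambda n(\log n)^{O(1)}$ in all. ∴

**Lemma 2.5.3:** Every full tetrad can be written, after possibly taking its mirror image and exchanging its columns, so that each of the triples $(a_1;b_1,b_2)$ and $(a_2;b_1,b_2)$ is short or is covered by a box.

*Proof.* If both rows are near, or both columns are near, the claim is immediate. Assume there is a far row and a far column.

For each far column $b_j$, choose w as in Lemma 2.1.3, and let $\beta=[w,b_j]$. Let $R_j\ge1$ be the largest value of $r_1$ on [w,q], and let $g_j=g(\beta,R_j)$. Then $g_j\in[w,q]$, $r_1(g_j)=R_j$, and $\operatorname{split}(g_j;b_1,b_2)=q$.

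Say that $b_j$ **turns** if it leaves at q in $D_{g_j}$. In that case it owns the stub [w,q]. Otherwise say that it is **straight of level** $R_j$. Classify the far rows by the mirror image of this procedure.

Let ρ be the largest value of $r_2$ on [p,q]. Let R be the maximum of ρ and the levels of all straight rows and columns. If anything turns, then p or q is an end of a stub, so ρ ≥ 1. Hence R is a level.

Every far row and column is R-active at every x in [p,q]. For R = K this is immediate. For R < K, a straight column has a line with no $r_1>R$ at or before q. A turning column has a stub ending at q with no $r_2>R$ at or after p. The argument for rows is the mirror image.

There are two cases.

1. R = ρ. Choose y in [p,q] with $r_2(y)=R$, and name the columns so that $b_1$ is far. The box of the first kind at y covers $(a_i;b_1,b_2)$ for each far row $a_i$.

2. R is the level of a straight row or column. All the definitions used so far in this proof respect mirror images, so assume it is the column $b_1$. Put $g=g_1$. Then $b_1\in B_g$, and q is clear in $D_g$.

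   Let P be the heavy path of $D_g$ through q. The column $b_1$ continues to the heavy child of q, and leaves P at a later vertex x. Since q is the lowest common ancestor, $b_2$ leaves at q.

   Let a be a far row. Both q and x lie in $[a,b_1]$, so by Lemma 2.1.1 and (2) they lie in the same run. Since a is R-active at q, there is a piece I with $q\in I$ and $x\in I^+$. Take the dyadic intervals $\tau\ni q$ and $\kappa\ni x$ in their partitions. The first vertex h of τ lies in [a,q] by (2), and hence in $[a,b_1]\cap[a,b_2]$. The box for (τ,κ) covers $(a;b_1,b_2)$.

In both cases the triples of the near rows are short. ∴

### 2.6. Deciding Fit and Equivalence

The following test is used twice. Given vectors $v_1,\dots,v_k$ in the plane, draw $r_i,r'_i$ independently and uniformly from $\{1,\dots,6\}$, and compute

$$\det\Big(\sum_i r_iv_i,\ \sum_i r'_iv_i\Big)=\sum_{i,j}r_ir'_j\det(v_i,v_j).\tag{3}$$

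If every two of the vectors are linearly dependent, this is zero. Otherwise it is a non-zero polynomial of degree two in the weights, and by the Schwartz–Zippel lemma it vanishes with probability at most 1/3. This holds over the rationals and modulo any prime greater than 5.

**Theorem 2.6.1:** Fit can be decided in time $n^{(3+\omega)/2+o(1)}$. A matrix that satisfies the constraints is always accepted, and any other is rejected with probability at least 2/3. The same holds for matrices modulo a prime greater than 5 that has $O(\log n)$ bits.

*Proof.* Let the matrix be $\Theta=(\theta_{ij})$. Compute all dominator trees by Theorem 2.1.2.

*Degenerate tetrads.* For distinct measured i and k, apply (3) to the vectors $(\theta_{ij},\theta_{kj})$ with j in the set $J_{ik}$ of Theorem 2.3.2. Use the same weights $r_j,r'_j$ for all i and k. The indicator of $j\in J_{ik}$ is a function of (i,j) times a function of (k,j). So four matrix products give all of the sums. Reject if a determinant is non-zero.

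*Full tetrads.* Take the boxes of Section 2.5, and add the box (a;{a},{b},{b′}) for each short triple. For a box (h;X,Y,Y′), put M(a,b) = 1 if $h\in[a,b]$ and a and b belong to different variables. Otherwise put M(a,b) = 0. Draw fresh weights $r_a,r'_a$ for this box. For every (b,b′) in Y × Y′ compute

$$\sum_{a\in X}M(a,b)M(a,b')\,r_a\,(\theta_{ab},\theta_{ab'}),$$

and the same sum with $r'_a$. This takes four matrix products.

If b and b′ are distinct and both lie in $D_h$, add the two sums to two accumulators stored under the key $(b,b',\operatorname{split}(h;b,b'))$. After all boxes have been processed, reject if the two accumulators of some key have a non-zero determinant.

*Correctness.* By (1), every row that contributes to a key belongs to the block of that key. So if Θ satisfies the implied constraints, all determinants are zero.

If a degenerate tetrad is violated, the first stage rejects with probability at least 2/3. If a full tetrad is violated, write it as in Lemma 2.5.3. This does not affect the violation, because Θ is symmetric. Both of its rows then contribute to the key $(b_1,b_2,q)$, and their vectors are independent. By (3) the second stage rejects with probability at least 2/3.

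*Running time.* The short triples take time $n^{2+o(1)}\Delta$. A matrix product with dimensions $d_1\le d_2\le d_3\le n$, in any order, splits into $O(d_2d_3/d_1^2)$ square products of size $d_1$. So a box costs at most its area times $n^{\omega-2+o(1)}$. By Lemma 2.5.2 the total time is

$$n^{o(1)}\left(n^{\omega}+n^2\Delta+\frac{n^{\omega+1}}{\Delta}\right).$$

Take $\Delta=\lceil n^{(\omega-1)/2}\rceil$. ∴

**Theorem 2.6.2:** Let G and H be DAGs with at most n vertices and the same measured variables. Whether H implies every tetrad that G implies can be decided with one-sided error in time $n^{(3+\omega)/2+o(1)}$. Hence so can Equivalence.

*Proof.* Assume n is large. Choose a random prime π between $n^2$ and $2n^2$. Give the coefficients and error variances of H independent uniform values modulo π. Compute its covariance matrix Θ modulo π, using $O(\log n)$ matrix products to sum over paths. Apply Theorem 2.6.1 to G and Θ.

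If H implies every tetrad that G implies, Θ is accepted. Otherwise fix a tetrad implied by G and not by H. Its difference in H is a non-zero integer polynomial of degree at most 4n. Each covariance is a sum over at most $2^{2n}$ paths, so its coefficients have absolute value at most $2^{4n+1}$.

A fixed non-zero coefficient thus has at most 4n + 1 prime factors, while there are $\Omega(n^2/\log n)$ choices of π. With probability 1 − o(1) the polynomial remains non-zero modulo π. It then vanishes at the chosen values with probability at most 4n/π. Hence Θ is rejected with probability at least 2/3 − o(1), and repetition reduces the error.

For Equivalence, run the test in both directions. ∴
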